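# Exact Degree Margins of Extremum Seeking for Systems Polynomial in Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [1] the feedback $u=(\alpha\omega)^{1/(2q)}\cos(\omega t+kV(x))$ was used to stabilize systems in which $u$ enters through an odd polynomial of known degree $q$. We determine how far the true degree $d$ may exceed $q$. The systems are smooth and time-invariant, $k$ and $\alpha$ are fixed, and stability is semiglobal and practical as $\omega\to\infty$. For odd $q\le d$, the feedback stabilizes all odd systems of degree $d$ that satisfy a control Lyapunov condition if and only if $d<3q/2$. Beyond this margin it fails on a planar system that is exponentially stable without control. Within the margin we find the average system, on a constraint set and under a nondegeneracy assumption. It disproves the conjecture of [1]. When all powers of $u$ act along one vector field and $r$ is the largest even power ($r=0$ if there is none), all systems having $V$ as a control Lyapunov function are stabilized if and only if $d/2<q<d-r$.

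## I. Introduction

*Motivation.* Extremum seeking (ES) can stabilize an unknown system using only the values of a control Lyapunov function $V$ [2], [3]. The analysis rests on Lie bracket averaging [4], and it covers many generating vector fields [5] as well as discontinuous dithers [6]. Scheinker and Scheinker [1] (see also [7]) carried the method over to systems

$$\dot x=f(x)+\sum_{j\in J}g_j(x)u^j, \tag{1}$$

where $J$ is a finite set of odd positive integers. Their controller is

$$u=A\,w(\omega t+kV(x)),\qquad A=(\alpha\omega)^{\frac1{2q}}, \tag{2}$$

with $w=\cos$ and with $q$ equal to the degree $d=\max J$.

This controller does not need the coefficients of the polynomial, but it does need the degree. A polynomial model is usually a truncation, so the true degree may well be larger. Section VI of [1] treats this case by scalar simulations, reports robustness to the odd degree, and conjectures an average system in which only the highest odd and even powers appear. We ask by how much the degree may be underestimated.

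For $q<d$ the averaged gain grows like $\omega^{d/q-1}$, so there is no fixed Lie bracket system whose stability could be transferred. Higher-order approximations allow amplitudes other than $\sqrt\omega$ [8], [9], and they have been used when the degree of the *cost* is unknown [10]. To our knowledge, they do not decide stability in the present situation, where a divergent gain acts in some directions and the drift must do the work in the others.

*Results of the paper.* Let $d'$ be the second largest element of $J$, with $d'=0$ if $J=\{d\}$. For real $0<q\le d$, Theorem 1 shows that (2) stabilizes every smooth system (1) satisfying the Lyapunov condition (9) exactly when

$$3d+d'<6q. \tag{3}$$

For $J=\{1,3,\dots,d\}$ and odd $q$, this is $d<3q/2$. Thus a design for degree 5 tolerates degree 7, while a design for degree 3 does not tolerate degree 5. The margin is the same for cosine, triangular and trapezoidal dithers.

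For $q\le d<3q/2$, Theorem 2 gives the average system under a nondegeneracy assumption. Every power above $q$ imposes a constraint, which the initial state is assumed to satisfy. The power $q$ acts with a reduced gain, and the lower powers disappear. Conjecture 1 of [1] is therefore false even without even powers.

Theorem 3 treats $\dot x=f+g\,p(u)$, where the polynomial $p$ may have even terms. The exact range in which all such systems with control Lyapunov function $V$ are stabilized is $d/2<q<d-r$.

The main tool is a correction of $V$ that removes, to any order, the error caused by a single input field. That ES descends a modified cost was shown for scalar maps in [11], and correcting a function order by order is familiar from backward error analysis [12]. We also use the standard pull-back along the fast flow [13], [14]. Constrained limits of high-gain feedback are classical [15].

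*Application to classical ES.* For $p(u)=u$, Theorem 3 says that the law of [3], with amplitude $(\alpha\omega)^\gamma$ and $1/2<\gamma<1$, practically stabilizes every smooth single-input affine system with control Lyapunov function $V$. No lower bound on $k\alpha$ is needed, and this range of $\gamma$ is exact.

## II. Background

The vector fields and $V$ are $C^\infty$ on $\mathbb R^n$ and independent of $t$. The function $V$ is positive definite and radially unbounded. The numbers $k,\alpha,q>0$ are fixed, and $\omega$ is so large that $A\ge1$. We write $L_g$ for the Lie derivative and $\langle\cdot\rangle$ for the mean over $[0,2\pi]$. Estimates $O(\cdot)$ and $o(\cdot)$ are uniform on compact sets of states.

The dither $w$ is Lipschitz, even and $2\pi$-periodic. It satisfies $w(0)=1$ and $w(\pi-\theta)=-w(\theta)$, and it is positive and nonincreasing on $[0,\pi/2)$. Its range is $[-1,1]$, so its powers are linearly independent.

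Following [16], the origin is *semiglobally practically uniformly asymptotically stable* (SPUAS) if the following hold for all $t_0$ and all sufficiently large $\omega$, with a threshold that may depend on the radii.

- (S1) For each $\rho>0$ there is $\rho_0>0$ such that $|x(t_0)|\le\rho_0$ implies $|x(t)|\le\rho$ for $t\ge t_0$.
- (S2) For each $\rho_0>0$ there is $\rho>0$ with the same property.
- (S3) For all $\rho_0,\rho>0$ there is $T$ such that $|x(t_0)|\le\rho_0$ implies $|x(t)|\le\rho$ for $t\ge t_0+T$.

The radii and $T$ do not depend on $\omega$.

Put $\delta_j=A^j/\omega$, $\delta=\delta_d=\alpha A^{d-2q}$ and $\varepsilon=2\pi/\omega$. The closed loop is

$$\dot x=f(x)+\omega X_\theta(x),\qquad \theta=\omega t+kV(x), \tag{4}$$

with $X_\theta=\sum_j\delta_jw(\theta)^jg_j$. An increase of $\theta$ by $2\pi$ is called a *turn*. The states at which $\theta\in2\pi\mathbb Z$ are called *samples*, and $x^+$ is the sample after $x$. Let $\mathcal T$ be the map from $\theta=0$ to $\theta=2\pi$ of the driftless equation

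$$\frac{dx}{d\theta}=\frac{X_\theta(x)}{1+kL_{X_\theta}V(x)}. \tag{5}$$

**Lemma 1.** Let $X_\theta$ be $2\pi$-periodic, and let it and its $x$-derivatives be $O(\delta)$, where $1/\omega\le\delta\to0$. Then a turn of (4) takes time $\varepsilon(1+O(\delta))$, the state moves by $O(\delta)$ during it, and

$$x^+=\mathcal T(x)+\varepsilon f(x)+O(\varepsilon\delta). \tag{6}$$

*Proof.* We have $\dot\theta=\omega(1+O(\delta))$, so $\theta$ can serve as time, and

$$\frac{dx}{d\theta}=\frac{X+f/\omega}{1+kL_XV+kL_fV/\omega}=\frac{X}{1+kL_XV}+\frac f\omega+O(\delta/\omega).$$

By Gronwall's inequality this solution and that of (5) differ by $O(1/\omega)$ during a turn. The right side of (5) has Lipschitz constant $O(\delta)$. Subtracting the two integral equations gives (6). ∎

In particular, suppose that $x^+=x+\varepsilon(F(x)+o(1))$ with $F$ smooth. By the convergence of Euler's method, trajectories then tend to those of $\dot x=F(x)$, uniformly on compact intervals of existence.

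**Lemma 2.** In the setting of Lemma 1, let $\hat V=\hat V_\omega$ tend to $V$ uniformly on compact sets. Suppose that for each compact $K\not\ni0$ there is $c>0$ such that, for large $\omega$,

$$\hat V(x^+)-\hat V(x)\le-c\varepsilon\qquad(x\in K). \tag{7}$$

Then the origin is SPUAS.

*Proof.* Fix $0<a\le b$ and take $K=\{a\le V\le4b\}$. For large $\omega$ we have $|\hat V-V|\le a$ on $\{V\le5b\}$, and $V$ changes by at most $a$ during a turn that starts in $\{V\le4b\}$.

If $V(x(t_0))\le b$, the first sample has $\hat V\le3b$. From a sample in $K$, $\hat V$ drops by at least $c\varepsilon$. A sample with $V<a$ is followed by one with $\hat V\le3a$. Hence all samples have $\hat V\le3b$, and after at most $3b/(c\varepsilon)+1$ turns they all have $\hat V\le3a$. So $V\le5b$ always, and $V\le5a$ after a time bounded independently of $\omega$ and $t_0$. This gives (S1)–(S3). ∎

## III. The Main Result

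In Sections III–V all elements of $J$ are odd. Let $J_+=\{j\in J:j>q\}$, and let $\Pi$ be the orthogonal projection of $L^2[0,2\pi]$ onto the span of $\{w^j:j\in J_+\}$. Define

$$\Sigma=\{x:L_{g_j}V(x)=0\ \text{for all } j\in J_+\},$$

$$\bar f=f-k\alpha\sigma\,(L_{g_q}V)\,g_q,\qquad \sigma=\big\langle(w^q-\Pi w^q)^2\big\rangle. \tag{8}$$

If $q\notin J$, terms containing $g_q$ are omitted here and below. The Lyapunov condition is

$$L_{\bar f}V<0\quad\text{on }\Sigma\setminus\{0\}. \tag{9}$$

For $q=d$ and $w=\cos$, we have $\Sigma=\mathbb R^n$, and $\bar f$ is the average vector field of [1, Theorem 2]. For $q<d$, condition (9) holds for all $k,\alpha$ whenever $L_fV<0$ on $\{L_{g_d}V=0\}\setminus\{0\}$. In particular, it holds whenever $V$ is a strict Lyapunov function for the average system of the correctly matched design.

**Theorem 1.** Let $0<q\le d$.

(a) If $3d+d'<6q$, the origin of (1), (2) is SPUAS for every system and every $V$ satisfying (9).

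(b) If $3d+d'\ge6q$, consider

$$\dot x_1=-x_1+u^d,\qquad \dot x_2=-x_2+x_1u^{d'},\qquad V=\tfrac12|x|^2, \tag{10}$$

with the term $x_1u^{d'}$ omitted if $d'=0$. This system satisfies (9), but its origin is not SPUAS under (2).

(c) In case (b), let $d<2q$ and $x(0)=0$. If $3d+d'>6q$, the solution leaves any given ball in a time that tends to zero as $\omega\to\infty$. If $3d+d'=6q$, it tends to $\big(0,-k\alpha^3\beta(1-e^{-t})\big)$ uniformly on bounded intervals, with $\beta>0$ given by (17).

For $J=\{1,3,\dots,d\}$ with $d\ge3$, condition (3) reads $2d<3q+1$. If $q$ is odd, both sides are even, so the condition is equivalent to $d<3q/2$.

The proof uses two lemmas.

**Lemma 3.** Regard the $\delta_j$ as independent small parameters. Then

$$\mathcal T(x)=x-k\int_0^{2\pi}(L_XV)X\,d\theta+\mathcal R, \tag{11}$$

where $\mathcal R$ is smooth in $x$ and the $\delta_j$, and $\mathcal R=O(\max_j|\delta_j|^4)$.

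*Proof.* Smoothness follows from smooth dependence on parameters in (5). In this proof $\delta=\max_j|\delta_j|$.

Let $\Phi_\theta$ be the flow of $X_\theta$ with $\Phi_0=\mathrm{id}$. Since $X_{\pi-\theta}=-X_\theta$, the maps $\Phi_{\pi-\theta}$ and $\Phi_\theta$ solve the same equation, and they agree at $\theta=\pi/2$. Hence $\Phi_\pi=\mathrm{id}$. Reflection about $3\pi/2$ gives $\Phi_{2\pi}=\mathrm{id}$ in the same way. Also $\Phi_\theta=\mathrm{id}+Y_\theta+O(\delta^2)$ in $C^2$, where $Y_\theta=\int_0^\theta X_s\,ds$ is odd and periodic in $\theta$.

Substituting $x=\Phi_\theta(z)$ in (5) gives

$$\begin{aligned}\frac{dz}{d\theta}&=-(D\Phi_\theta)^{-1}\Big(\frac{kL_XV}{1+kL_XV}X\Big)\circ\Phi_\theta\\&=-k(L_XV)X-k(L_YL_XV)X-k(L_XV)[Y,X]+k^2(L_XV)^2X+O(\delta^4),\end{aligned}$$

where $[Y,X]=DX\,Y-DY\,X$. The right side and its $z$-derivative are $O(\delta^2)$. Freezing $z$ at its initial value therefore changes the integral over a turn by $O(\delta^4)$. The second and third terms are odd in $\theta$, and the fourth changes sign under $\theta\mapsto\pi-\theta$. All three integrate to zero. ∎

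A unit of time contains about $\omega/2\pi$ turns, and $\omega\delta^4$ need not be small. The next lemma disposes of the part of $\mathcal R$ that comes from a single field.

**Lemma 4.** Let $X_\theta=\delta h(\theta)g$, with $h$ bounded and measurable. Put $\mu=\int_0^{2\pi}h$ and $\kappa=k\int_0^{2\pi}h^2$, and assume $\kappa>0$. Then $\mathcal T(x)=\exp(\tau g)(x)$, where $\exp(sg)$ is the flow of $g$. For every $N\ge3$ there is a smooth function $\hat V=V+\sum_{i=1}^N\delta^iR_i$ such that

$$\tau=\delta\mu-\kappa\delta^2(1+O(\delta))L_g\hat V+O(\delta^N), \tag{12}$$

$$\hat V(\mathcal Tx)-\hat V(x)=\delta\mu L_g\hat V-\kappa\delta^2(1+O(\delta))(L_g\hat V)^2+O(\delta^2\mu^2+\delta^N). \tag{13}$$

If $h$ is an odd power of $w$, one can take $R_1=0$. The estimates, and the bounds on the derivatives of the $R_i$, are uniform as long as $\|h\|_\infty$, $1/\kappa$ and the local $C^j$ norms of $g$ and $V$ stay bounded.

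*Proof.* Let $v(s)=V(\exp(sg)x)$ and $\xi_i=v^{(i)}(0)=L_g^iV(x)$. The solution of (5) is $\exp(s(\theta)g)x$, where

$$\frac{ds}{d\theta}=\frac{\delta h}{1+k\delta h\,v'(s)},\qquad s(0)=0,\qquad \tau=s(2\pi).$$

By induction, the Taylor coefficients of $s(\theta)$ in $\delta$ are polynomials in $\xi_1,\xi_2,\dots$, whose coefficients are built from iterated integrals of powers of $h$. When all $\xi_i$ vanish, the series reduces to $\delta\int_0^\theta h$. Therefore

$$\tau=\delta\mu-\kappa\delta^2\Big(\xi_1+\sum_{i=1}^N\delta^iP_i\Big)+O(\delta^{N+3}),$$

where the $P_i$ are polynomials *without constant term*.

Let $\partial$ be the derivation with $\partial\xi_i=\xi_{i+1}$. It represents $L_g$. For any polynomial $M$,

$$M\xi_{i+1}=\partial(M\xi_i)-(\partial M)\xi_i.$$

By repeated use of this identity, every polynomial without constant term can be written as $Q\xi_1+\partial R$, with $Q$ and $R$ polynomials. A polynomial $\partial R$ never has a constant term. We may thus choose $Q_i,R_i$ successively so that

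$$Q_i\xi_1+\partial R_i=P_i-\sum_{l=1}^{i-1}Q_l\,\partial R_{i-l}.$$

With these $R_i$,

$$\xi_1+\sum_{i=1}^N\delta^iP_i=\Big(1+\sum_{i=1}^N\delta^iQ_i\Big)L_g\hat V+O(\delta^{N+1}),$$

which proves (12). Equation (13) follows from $\hat V(\exp(\tau g)x)=\hat V(x)+\tau L_g\hat V(x)+O(\tau^2)$. The construction is a fixed finite sequence of algebraic operations, which gives the uniformity.

Finally, with $H(\theta)=\int_0^\theta h$, the coefficient of $\delta^3$ in $\tau$ is $-k\xi_2\int h^2H+k^2\xi_1^2\int h^3$. For an odd power of $w$ both integrals vanish by symmetry. Then $P_1=0$, and we take $Q_1=R_1=0$. ∎

*Proof of Theorem 1.* Put $\delta'=A^{d'}/\omega$ and

$$\lambda=\omega\delta^3\delta'=\alpha^3A^{3d+d'-6q}. \tag{14}$$

*Part (a).* Here $\lambda\to0$. Also $d<2q$, so $\delta$ is a constant times a negative power of $\omega$. Choose $N\ge3$ with $\omega\delta^N\to0$. Let $X^0=\delta w^dg_d$, let $\mathcal T^0$ be its map (5), and let $\hat V$ be the function given by Lemma 4 for $X^0$. Then $\mu=0$, and $\hat V=V+O(\delta^2)$ in $C^2$.

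Since $\mathcal R$ is smooth and vanishes to fourth order, its derivatives in the $\delta_j$ are $O(\delta^3)$. Hence

$$\mathcal T-\mathcal T^0=-k\int_0^{2\pi}\big[(L_XV)X-(L_{X^0}V)X^0\big]d\theta+O(\delta^3\delta').$$

The integral is a matrix of size $O(\delta\delta')$ applied to $\nabla V$. We may therefore replace $V$ by $\hat V$ within the stated error. Both $\mathcal Tx$ and $\mathcal T^0x$ lie within $O(\delta^2)$ of $x$, so

$$\hat V(\mathcal Tx)-\hat V(\mathcal T^0x)=-k\int_0^{2\pi}\big[(L_X\hat V)^2-(L_{X^0}\hat V)^2\big]d\theta+O(\delta^3\delta').$$

Add (13) for $\mathcal T^0$. The terms in $X^0$ cancel up to $O(\delta)\int(L_{X^0}\hat V)^2$. By the linear independence of the $w^j$, this remainder is $O(\delta)\int(L_X\hat V)^2$. Using (6) and $\delta^3\delta'+\delta^N=o(\varepsilon)$, we obtain

$$\frac{\hat V(x^+)-\hat V(x)}{\varepsilon}=L_fV-k\alpha(1+o(1))D+o(1),\qquad D=\Big\langle\Big(\sum_{j\in J}A^{j-q}w^jL_{g_j}\hat V\Big)^2\Big\rangle. \tag{15}$$

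Suppose that (7) fails on a compact $K\not\ni0$. Then there are $\omega_i\to\infty$ and $x_i\to x\in K$ along which the right side of (15) has nonnegative lower limit. Along this sequence $D$ is bounded. By linear independence each $A^{j-q}L_{g_j}\hat V(x_i)$ is bounded, so $x\in\Sigma$. Applying $1-\Pi$ to the sum in $D$ gives $\liminf D\ge\sigma(L_{g_q}V(x))^2$. Thus $L_{\bar f}V(x)\ge0$, contrary to (9). Lemma 2 proves (a).

*Parts (b) and (c).* Condition (9) holds for (10), because $L_{\bar f}V\le L_fV=-|x|^2$.

First let $d\ge2q$, so that $\delta\ge\alpha$. Take $\rho$ with $k\rho^2/2\le\pi/8$, and suppose that $|x(t)|\le\rho$ for $0\le t\le\pi/(8\omega)$. Then $0\le\theta\le\pi/4$ on this interval. Integrating the first equation gives

$$2\rho\ge\frac\pi8\Big(\alpha\,w(\pi/4)^d-\frac\rho\omega\Big). \tag{16}$$

This is false for small $\rho$ and all large $\omega$, so (S1) fails.

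Now let $d<2q$. Then $d'\ge1$ and $\lambda\ge\alpha^3$, so $\varepsilon=O(\delta^4)$. Put $h_1=w^d$, $h_2=w^{d'}$ and $H_i(\theta)=\int_0^\theta h_i$. Then

$$X=(\delta h_1,\ \delta'h_2x_1),\qquad L_XV=x_1(\delta h_1+\delta'h_2x_2).$$

Work in a fixed ball. By (6), (11) and $\delta'=o(\delta)$,

$$x_1^+=\big(1-2\pi k\langle h_1^2\rangle\delta^2(1+o(1))\big)x_1+O(\delta^4).$$

The initial state $x(0)=0$ is a sample. By induction, $x_1=O(\delta^2)$ at all samples until the ball is left. At these samples the second component of the integral in (11) is $O(\delta^5\delta')$.

The second component of $\mathcal R$ vanishes when $\delta'=0$. By Taylor's formula,

$$\mathcal R_2=\delta'\big(c(x)\delta^3+O(\delta^2\delta'+\delta^4)\big)$$

with $c$ smooth. To find $c(0,x_2)$, start (5) at $x_1=0$. For $\delta'=0$ its first component is

$$s(\theta)=\delta H_1-k\delta^3\int_0^\theta h_1^2H_1+O(\delta^5).$$

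Consequently

$$\frac{\partial\mathcal T_2}{\partial\delta'}\Big|_{\delta'=0}=\int_0^{2\pi}\frac{h_2s\,d\theta}{1+k\delta h_1s}=\delta\int_0^{2\pi} h_2H_1-k\delta^3\int_0^{2\pi}\Big(h_1h_2H_1^2+h_2\int_0^\theta h_1^2H_1\Big)+O(\delta^5).$$

The function $h_2H_1$ is odd and periodic, so its integral vanishes. Integrating the last term by parts gives $c(0,x_2)=-2\pi k\beta$, where

$$\beta=\big\langle h_1H_1(h_2H_1-h_1H_2)\big\rangle. \tag{17}$$

The integrand in (17) is invariant under $\theta\mapsto-\theta$ and $\theta\mapsto\pi-\theta$. On $(0,\pi/2)$ we have $h_1H_1>0$ and

$$h_2H_1-h_1H_2=w(\theta)^{d'}\int_0^\theta w(s)^{d'}\big(w(s)^{d-d'}-w(\theta)^{d-d'}\big)ds\ge0,$$

with strict inequality wherever $w(\theta)<1$. Hence $\beta>0$.

Collecting terms, we have

$$x_2^+=x_2-\varepsilon\big(x_2+k\beta\lambda+o(\lambda)\big).$$

If $3d+d'>6q$, then $\lambda\to\infty$, and the ball is left in time $O(1/\lambda)$. If $3d+d'=6q$, then $\lambda=\alpha^3$, and this is Euler's method for $\dot x_2=-x_2-k\beta\alpha^3$. Taking a ball of radius larger than $k\beta\alpha^3$ gives the stated limit. In both cases (S1) fails. ∎

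The drift in (10) points along the bracket $[g_d,g_{d'}]=(0,1)^T$. Without feedback, the driftless motion retraces its own path. The term $kV$ in the phase breaks this symmetry and displaces the state by a multiple of $\delta^3\delta'$ in each turn.

## IV. The Average System

Let $\Gamma=(L_{g_j}L_{g_i}V)_{i,j\in J_+}$, and consider the constrained system

$$\dot{\bar x}=\bar f(\bar x)+\sum_{j\in J_+}v_jg_j(\bar x),\qquad \bar x\in\Sigma. \tag{18}$$

Where $\Gamma$ is invertible, differentiating the constraints gives $v=-\Gamma^{-1}(L_{\bar f}L_{g_i}V)_{i\in J_+}$. There (18) is a smooth differential equation.

**Theorem 2.** Let $q\le d<3q/2$. Let $\bar x$ solve (18) on $[0,T]$, with $\Gamma+\Gamma^T$ positive definite along $\bar x$. Then the solution of (1), (2) with $x(0)=\bar x(0)$ tends to $\bar x$ uniformly on $[0,T]$ as $\omega\to\infty$.

*Proof.* Now $\omega\delta^4=\alpha^3A^{4d-6q}\to0$. With $F=\sum_{j\in J}A^{j-q}w^jL_{g_j}V$, equations (6) and (11) give

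$$x^+=x+\varepsilon\Big(f-k\alpha\sum_{i\in J}A^{i-q}\langle Fw^i\rangle g_i+o(1)\Big). \tag{19}$$

If $q=d$, this is Euler's method for $\bar f$. Assume $q<d$.

Write $\Pi F=\sum_{j\in J_+}A^{j-q}\zeta_j(x)w^j$. The difference $\zeta_j-L_{g_j}V$ is a fixed linear combination of the functions $A^{i-j}L_{g_i}V$ with $i\le q$. So $\zeta_j\to L_{g_j}V$ in $C^2$ on compact sets. Define

$$M=k\alpha\big(A^{i+j-2q}\langle w^{i+j}\rangle\big)_{i,j\in J_+},\qquad v=-M\zeta,\qquad E=\tfrac12\zeta^TM\zeta=\tfrac{k\alpha}2\langle(\Pi F)^2\rangle.$$

The least eigenvalue of $M$ tends to infinity, and $\varepsilon\|M\|=O(\delta^2)$. In particular $\|\Pi F\|=o(|v|)$ and $\varepsilon|v|=O(\delta^2)$.

For $i\in J_+$, the coefficient of $g_i$ in (19) is $v_i$. For the other terms we use $(1-\Pi)F=(w^q-\Pi w^q)L_{g_q}V+o(1)$. This gives

$$x^+=x+\varepsilon\Big(\bar f+\sum_{j\in J_+}v_jg_j+o(1+|v|)\Big). \tag{20}$$

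Choose a compact neighborhood $K$ of $\bar x([0,T])$ on which $\Gamma+\Gamma^T$ is positive definite. On $K$, Taylor's formula gives

$$\Delta\zeta:=\zeta(x^+)-\zeta(x)=\varepsilon\big(\Gamma v+O(1)+o(|v|)\big).$$

Hence there are $c,C>0$ such that, for large $\omega$,

$$E(x^+)-E(x)=-v^T\Delta\zeta+\tfrac12\Delta\zeta^TM\Delta\zeta\le\varepsilon(C-c|v|^2). \tag{21}$$

The first sample lies within $O(\delta)$ of $\bar x(0)\in\Sigma$. There $F=O(1+A^{d-q}\delta)$. Since $(A^{d-q}\delta)^2=\omega\delta^4/\alpha\to0$, the initial value of $E$ is bounded.

Stop at the first sample that lies outside $K$ or occurs after time $T$. By (21), both $E$ and $\sum\varepsilon|v|^2$ are bounded up to that sample. By (20), the polygon through the samples, with time step $\varepsilon$, has derivative bounded in $L^2$. After stopping, extend the polygon as a constant and the step function $v$ by zero.

Every sequence $\omega\to\infty$ has a subsequence along which the stopping times converge to some $T'\le T$, the polygons converge uniformly, and $v$ converges weakly in $L^2$. The limit curve lies in $\Sigma\cap K$, because a bound on $E$ forces $\zeta\to0$. By (20) it solves (18) on $[0,T']$, so it equals $\bar x$ there. Since $\bar x(T')$ is interior to $K$, the stop is not caused by leaving $K$ once $\omega$ is large. Thus $T'=T$. Lemma 1 transfers the convergence from the polygons to the trajectories. ∎

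The proof does not use the positivity of $V$, so Theorem 2 also applies when $V$ is an arbitrary smooth cost.

## V. Examples of Systems of Underestimated Degree

In this section $w=\cos$ and $V=|x|^2/2$.

**Example 1.** Take $q=3$, $d=5$ and $d'=3$. This pair $(q,d)$ is among those simulated on a scalar system in [1]. Here $3d+d'=6q$. For the planar system (10), the controller moves the state from the origin toward $(0,-k\alpha^3\beta)$, with $\beta\approx3.4\times10^{-3}$. Raising $\omega$ does not remove the offset, and raising $k$ or $\alpha$ enlarges it.

**Example 2.** Take $q=5$ and

$$\dot x_1=-x_1+\eta u^7,\qquad \dot x_2=x_2+u^5,\qquad \eta\ne0.$$

Then $\Sigma=\{x_1=0\}$ and $\Gamma=\eta^2$. By Theorem 2 the limit on $\Sigma$ is $\dot{\bar x}_2=(1-k\alpha\sigma)\bar x_2$, where

$$\sigma=\langle\cos^{10}\rangle-\frac{\langle\cos^{12}\rangle^2}{\langle\cos^{14}\rangle}=\frac1{78}\langle\cos^{10}\rangle.$$

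Conjecture 1 of [1] retains only $g_7=(\eta,0)^T$ and predicts $\dot{\bar x}_2=\bar x_2$. It is therefore false.

The origin is SPUAS if $k\alpha\sigma>1$, by Theorem 1. It is not SPUAS if $k\alpha\sigma<1$, by Theorem 2. For $\eta=0$ the threshold is instead $k\alpha\langle\cos^{10}\rangle=1$. In the limit $\omega\to\infty$, an arbitrarily small unmodeled term thus multiplies the required gain by 78.

**Example 3.** Underestimating the degree can also help. Let $q>4n$ be odd, let $f$ be any smooth vector field, and take

$$\dot x_i=f_i(x)+u^{q+2i},\qquad i=1,\dots,n.$$

Then $d<3q/2$ and $\Sigma=\{0\}$. By Theorem 1, one scalar cosine practically stabilizes all $n$ states, for any $k,\alpha>0$. The matched controller acts, on average, on $x_n$ alone.

## VI. Robustness to Even Powers

We now allow even powers and assume that all powers act along one vector field:

$$\dot x=f(x)+g(x)p(u),\qquad p(u)=\sum_{j=1}^dp_ju^j,\quad p_d\ne0. \tag{22}$$

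Let $r$ be the largest even $j$ with $p_j\ne0$, and let $r=0$ if $p$ is odd. The function $V$ is a *control Lyapunov function* if $L_fV<0$ on $\{L_gV=0\}\setminus\{0\}$.

**Theorem 3.** Fix $p$, $w$ and $k,\alpha,q>0$. The origin of (22), (2) is SPUAS for all $n$, $f$, $g$ and all control Lyapunov functions $V$ if and only if

$$d/2<q<d-r. \tag{23}$$

*Proof.* The closed loop is (4) with $X=\delta hg$, where $h=A^{-d}p(Aw)\to p_dw^d$ uniformly. In Lemma 4, $\kappa$ has a positive limit and

$$\mu=2\pi A^{r-d}(a+o(1)).$$

Here $a=p_r\langle w^r\rangle\ne0$ if $r>0$, while $a=\mu=0$ if $r=0$.

*Sufficiency.* Under (23) we have $\delta\to0$, $\omega\delta^2\to\infty$ and $\omega\mu^2\to0$. Choose $N\ge3$ with $\omega\delta^N\to0$. Young's inequality in (13), followed by (6), gives

$$\frac{\hat V(x^+)-\hat V(x)}\varepsilon\le L_fV-\frac{\kappa\delta^2}{2\varepsilon}(L_g\hat V)^2+o(1).$$

The factor $\kappa\delta^2/\varepsilon$ tends to infinity, and $L_g\hat V\to L_gV$. The compactness argument after (15) yields (7), and Lemma 2 applies.

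*Necessity.* We take $V=|x|^2/2$ throughout. If $q\le d/2$, take $\dot x=-x+p(u)$. For $0\le\theta\le\pi/4$ and large $\omega$, $p(u)$ has constant sign and size at least a fixed multiple of $A^d$. The argument for (16) shows that (S1) fails.

Now let $q\ge d-r$, and put $\tilde\delta=A^{d-r}/\omega$. Then $\omega\tilde\delta^2=\alpha A^{2(d-r-q)}$ is constant or tends to zero, so $\nu=\lim\kappa\tilde\delta^2/\varepsilon$ is finite. For a closed loop (4) with $X=\tilde\delta hg$, equation (12) gives $\tau=\varepsilon(a-\nu L_gV+o(1))$. By (6), its trajectories tend to those of

$$\dot x=f+(a-\nu L_gV)g. \tag{24}$$

If $r=0$, then $\tilde\delta=\delta$. The system $\dot x=(\nu+1)x+p(u)$ has the limit $\dot x=x$, so (S1) fails.

If $r>0$, take

$$\dot x_1=-x_1+x_1x_2\,p(u),\qquad \dot x_2=-x_2,$$

for which $L_fV=-|x|^2$. In the coordinates $(x_1,y)$ with $y=A^rx_2$, the closed loop has $X=\tilde\delta hg$ with $g=(x_1y,0)^T$. The function $V=(x_1^2+A^{-2r}y^2)/2$ has locally uniformly bounded derivatives, and $L_gV=x_1^2y$. So (24) applies and reads

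$$\dot x_1=(-1+ay-\nu x_1^2y^2)x_1,\qquad \dot y=-y.$$

Put $\phi=ay$, $z=\phi x_1^2$ and $z_*=(1+2\nu/a^2)^{-1}$. Then

$$\dot z=\big(-3+2\phi(1-\nu z/a^2)\big)z\ge(\phi-3)z\qquad\text{whenever }0<z\le z_*.$$

Start with $x_1(0)\ne0$ and $\phi(0)=\phi_0>3$, and let $t_1=\ln(\phi_0/3)$. Since $\phi\ge3$ on $[0,t_1]$,

$$z(t_1)\ge\min\big\{z_*,\ z(0)e^{\phi_0-3-3t_1}\big\}.$$

However small $x_1(0)$ is, a large $\phi_0$ therefore gives $x_1(t_1)^2\ge z_*/3$. In the original coordinates the initial state is $(x_1(0),A^{-r}\phi_0/a)$, which tends to $(x_1(0),0)$ as $\omega\to\infty$. Hence (S1) fails for every $\rho<\sqrt{z_*/3}$. ∎

**Remark 1.** The range (23) is nonempty exactly when $r<d/2$. A suitable amplitude exponent therefore overcomes even terms of any size, for all systems in the class, precisely when their degree is less than half the degree of $p$.

**Remark 2.** The continuity of $w$ matters in Theorem 1. For odd powers and the square wave $w=\operatorname{sgn}\cos$, we have $X=\delta wG$ with $G=\sum_jA^{j-d}g_j\to g_d$. For $d<2q$ and large $\omega$, solutions are well defined on compact sets because $\dot\theta>0$. The sufficiency proof above applies with $g=G$ and $\mu=0$. It gives SPUAS for $d/2<q<d$ whenever $L_fV<0$ on $\{L_{g_d}V=0\}\setminus\{0\}$. So the square wave stabilizes the system of Example 1, while every fixed trapezoidal wave fails, however steep its edges.

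## VII. Conclusions

For smooth time-invariant systems satisfying (9), the ES controller designed for an odd degree $q$ tolerates an odd polynomial of degree $d\ge q$ exactly when $d<3q/2$. If all powers act along one vector field and $V$ is a control Lyapunov function, the exact range is $d/2<q<d-r$. These are worst-case margins, and a particular system may tolerate more. We have not treated time-varying systems or dithers that are not monotone on a half period, and we give no explicit bound on the required frequency.
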